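# When Degrees of Confidence Are Vectors: Which Continuous t-Norms Can One Neural Layer Compute, and with Which Activation Functions?

Claude

*Autonomous unpublished manuscript*

**Abstract:** When degrees of confidence are numbers, a single neuron can compute only one "and"-operation, $\max(0,a+b-1)$. What if the degrees are vectors or matrices? We consider degrees from an order interval of a closed convex pointed cone in $\mathbb R^d$. We describe all continuous, commutative, associative, and monotone "and"- and "or"-operations that can be computed by one layer of width $d$ with an arbitrary activation function $\mathbb R^d\to\mathbb R^d$. Such operations exist only if the cone is polyhedral, so there are none for quantum (matrix-valued) degrees. The activation function must be piecewise linear on the inputs that it receives. On the cube $[0,1]^d$, the operations are exactly the stabilization rules of a hierarchical version of the divisible sandpile; the corresponding activations include the rectified linear function and a form of sparsemax. Every polyhedral cone of dimension at most 3 allows such an operation. In dimension 4, the cone over the regular dodecahedron does, while the cone over the regular icosahedron does not.

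**Keywords:** neural networks, fuzzy logic, "and"- and "or"-operations, vector-valued degrees, divisible sandpile, polyhedral cones

## 1 Formulation of the Problem

### 1.1 What this section is about

We first recall how fuzzy logic singles out the rectified linear activation function. We then explain why the same question should be asked for vector-valued degrees, and we summarize the answer.

### 1.2 One neuron can compute only one "and"-operation

Alvarez, Urenda, Csiszár, Csiszár, Dombi, Eigner, and Kreinovich [1] asked which fuzzy "and"-operations on $[0,1]$ have the form $s(w_0+w_a a+w_b b)$. Their answer is the Łukasiewicz operation $\max(0,a+b-1)$. So, although they allow any function $s$, logic forces it to be, in effect, the rectified linear function.

### 1.3 One number is often not enough

A statement may be evaluated by $d$ experts or by $d$ criteria. Its degree is then a point of the cube $[0,1]^d$. "And"-operations (t-norms) on such partially ordered sets were studied by De Baets and Mesiar [5]. They need not act coordinate by coordinate [11], and the same is true for interval-valued degrees [6].

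In quantum physics, an imprecise yes-no statement is described by a Hermitian matrix between $0$ and the identity. Both this set of matrices and the cube have the form $\{a:0\le a\le u\}$, where the order comes from a convex cone.

### 1.4 Vector degrees lead to vector activation functions

A neural layer applies an affine map and then a nonlinear map. The nonlinear map may mix the coordinates, as softmax and sparsemax [13] do. So, we allow it to be arbitrary.

Since "$a$ and true" must return $a$, the affine map needs at least $d$ outputs. With $2d$ outputs, it can pass along both inputs, and every operation becomes computable. The analogue of a single neuron is the narrowest possible layer, the one with $d$ outputs.

### 1.5 Natural questions

- For which sets of degrees can such a layer compute an "and"-operation?
- Which operations can it compute?
- Which activation functions take the place of the rectified linear function?

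### 1.6 What we do in this paper

We answer these questions for continuous t-norms on finite-dimensional order intervals.

- Theorem 1 shows that the cone must be polyhedral. It puts the operations in one-to-one correspondence with certain finite systems of linear projections.
- Theorem 2 lists all the operations on the cube. A coordinate that would become negative is set to 0, and its deficit is charged to other coordinates at fixed rates, with separate rates for certain nested groups of exhausted coordinates.
- Theorem 3 gives a sufficient matrix condition for other polyhedral cones. Under a non-degeneracy assumption on the cone, this condition is also necessary.

*Comments.*

- For transfer matrices of spectral radius less than 1, the resulting maps are well known. They describe the oblique reflection of Harrison and Reiman [9] and the divisible sandpile studied by Levine and Peres [12]. For these maps, associativity is the abelian property, which goes back to Dhar [7]; see [4] for an axiomatic theory in the discrete case. What we add is the converse, with no transfer rule and no linearity assumed, together with the remaining operations and the other cones.
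- Nested groups like ours occur in the Freidlin–Wentzell hierarchy of cycles [8]. Positive projections onto faces were studied in [2]. The sign conditions in Theorem 3 are modeled on Vinberg's theory of reflection groups [16].
- A cone whose metric projection is monotone for the cone's own order must be simplicial [10]; see [14] for related results on other retractions. Our activation functions are also monotone retractions, but they exist for many non-simplicial cones.

## 2 Definitions and the Main Results

**Definition 1.** *Let $C\subset\mathbb R^d$ be a closed convex cone with non-empty interior and with $C\cap(-C)=\{0\}$. We write $x\le y$ if $y-x\in C$. By a* scale*, we mean a set $K=[0,u]=\{a:0\le a\le u\}$, where $u$ is an interior point of $C$.*

**Definition 2.** *By an* "and"-operation*, we mean a continuous, commutative, associative, and monotone function $f_\&:K\times K\to K$ for which $f_\&(a,u)=a$ for all $a$. An* "or"-operation *$f_\vee$ is defined in the same way, with $f_\vee(a,0)=a$.*

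**Definition 3.** *We call an operation $f$ a* 1-layer operation *if*

$$f(a,b)=s(w_0+Aa+Bb) \tag{1}$$

*for some $d\times d$ matrices $A$ and $B$, some vector $w_0$, and some function $s:\mathbb R^d\to\mathbb R^d$.*

*Comment.* The formula $f_\vee(a,b)=u-f_\&(u-a,u-b)$ is a bijection between 1-layer "and"-operations and 1-layer "or"-operations. So, we state our results only for "and".

We use standard facts about convex cones [15] and the Perron–Frobenius theorem [3]. A *face* of $C$ is a convex subcone $F\ni0$ for which $0\le y\le x\in F$ implies $y\in F$. Each $x\in C$ lies in the relative interior of exactly one face, namely,

$$F(x)=\{y\in C:\varepsilon y\le x\text{ for some }\varepsilon>0\}.$$

**Definition 4.** *By a* coherent system*, we mean a family of linear maps $\pi_F:\mathbb R^d\to\mathbb R^d$, one for each face $F$, for which:*

- *$\pi_F(C)\subseteq F$, and $\pi_Fx=x$ for all $x\in F$;*
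- *$\pi_G\pi_F=\pi_G$ whenever $G\subseteq F$.*

*For $x,c\in C$, the corresponding* trajectory *is the continuous path for which $x(0)=x$ and, for each $t\ge0$ and all sufficiently small $\delta\ge0$,*

$$x(t+\delta)=x(t)-\delta\,\pi_{F(x(t))}c. \tag{2}$$

*We denote $x(1)$ by $\Phi_c(x)$.*

*Comment.* The trajectory follows a straight line until it reaches a smaller face, and then continues inside this face. So, it exists and has at most $d+1$ pieces. It is unique, since by (2), two trajectories that agree up to some time also agree a little longer.

**Theorem 1.**

(a) *If a scale has a 1-layer "and"-operation, then the cone $C$ is polyhedral.*

(b) *Let $C$ be polyhedral. For each coherent system, the formula $R(x-c)=\Phi_c(x)$, where $x,c\in C$, defines a continuous, monotone, piecewise linear function $R:\mathbb R^d\to C$, and*

$$f_\&(a,b)=R(a+b-u) \tag{3}$$

*is a 1-layer "and"-operation.*

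(c) *Each 1-layer "and"-operation comes in this way from exactly one coherent system. In each of its representations (1), the matrices $A$ and $B$ are equal and invertible, and $s(w_0+A(w+u))=R(w)$ for all $w\in[-u,u]$.*

*Comments.*

- For $n\ge2$, the cone of positive semidefinite $n\times n$ matrices is not polyhedral. So, quantum degrees have no 1-layer "and"-operation, whatever activation function we use.
- Continuity cannot be dropped. On every scale, the operation that returns $a+b-u$ when this vector is in $C$, and $0$ otherwise, has all the other properties.

Let us now take $C=\mathbb R^d_+$ and $u=(1,\ldots,1)$, so that $K=[0,1]^d$. Let $e_j$ be the coordinate vectors. For $S\subseteq\{1,\ldots,d\}$, we write $\pi_S$ for the map attached to the face $\{x\ge0:x_j=0\text{ for }j\in S\}$. We write $D_S$ for the map that replaces the coordinates from $S$ by zeros.

**Definition 5.** *Suppose that we are given:*

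- *positive weights $h_1,\ldots,h_d$;*
- *a collection of non-empty subsets of $\{1,\ldots,d\}$, called* pools*, which contains all singletons and in which every two sets are nested or disjoint;*
- *for each pool $N$, a vector $p_N\ge0$ that vanishes on $N$.*

*The* gain matrix *of a family of pairwise disjoint pools has the entries $Q(M,N)=\sum_{i\in M}h_i\,p_N(i)$. The family is* closed *if all its vectors $p_N$ are supported in its union. We call these data a* transfer scheme *if:*

(i) *for each pool with more than one element, its* children *(maximal proper subpools) form a closed family whose gain matrix is irreducible and has all column sums equal to 1;*

(ii) *each family of disjoint pools whose gain matrix is irreducible and has spectral radius $\rho\ge1$ is closed.*

*For a set $S$, let $\mathcal M(S)$ be its partition into the largest pools contained in $S$. Let the vectors $y_N$, $N\in\mathcal M(S)$, be the least non-negative solution of*

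$$y_N=D_Sp_N+\sum_{M\in\mathcal M(S)}Q(M,N)\,y_M. \tag{4}$$

*The* maps of the scheme *are given by $\pi_Se_j=e_j$ for $j\notin S$, and by $\pi_Se_j=h_jy_N$ for $j\in N\in\mathcal M(S)$.*

*Comment.* Think of $S$ as the set of exhausted coordinates. A unit deficit at $j\in S$ is replaced by the deficits $h_jp_N$, where $N$ is the largest exhausted pool containing $j$. This step is then repeated, and $\pi_Se_j$ records what eventually leaves $S$. By (i), a pool passes deficits between its members without loss until all of them are exhausted.

**Theorem 2.** *The coherent systems on $\mathbb R^d_+$ are exactly the systems of maps of transfer schemes. So, the 1-layer "and"-operations on $[0,1]^d$ are exactly the operations (3) given by transfer schemes. Their activation functions are*

$$R_i(w)=\max\Big(0,\ \min_{S\not\ni i}\,(\pi_Sw)_i\Big),\qquad i=1,\ldots,d. \tag{5}$$

*Comment.* Pools are needed already for $d=3$. Take unit weights, $p_{\{1\}}=e_2$, $p_{\{2\}}=e_1$, $p_{\{3\}}=0$, and $p_{\{1,2\}}=\lambda e_3$. Then $R_3(w)=\max(0,w_3+\lambda\min(0,w_1+w_2))$. The parameter $\lambda\ge0$ cannot be recovered from the vectors of the singletons.

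Below, $w=a+b-u$, and $z_+$ denotes the coordinatewise maximum $\max(0,z)$.

**Corollary 1.**

(a) *The 1-layer "and"-operations on $[0,1]^2$ are exactly*

$$\Big(\big(w_1-\mu(-w_2)_+\big)_+,\ \big(w_2-\lambda(-w_1)_+\big)_+\Big),\qquad\lambda,\mu\ge0.$$

(b) *Let $P$ be a non-negative $d\times d$ matrix with zero diagonal and $\rho(P)<1$, and let $\eta$ be the unique solution of $\eta=(P\eta-w)_+$. Then $(w-P\eta)_+$ is a 1-layer "and"-operation on $[0,1]^d$.*

(c) *The only 1-layer "and"-operation on $[0,1]^d$ that agrees with the Boolean "and" on $\{0,1\}^d$ is $w_+$.*

(d) *For $d\ge2$, the 1-layer "and"-operations on $[0,1]^d$ that commute with all permutations of coordinates form a one-parameter family. It is given by singleton pools, unit weights, and $p_{\{j\}}=p\,(u-e_j)$, where $p\ge0$ and $(d-2)p<1$. For $p=1/(d-1)$, the vector $R(w)$ is the Euclidean projection of $w$ onto the simplex $\{x\ge0:\sum x_i=(\sum w_i)_+\}$.*

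*Comment.* Part (b) is the divisible sandpile, with odometer $\eta$. In part (d), the value $p=0$ gives the rectified linear function. The value $p=1/(d-1)$ gives sparsemax, with total mass $(\sum w_i)_+$ in place of 1. For this operation, the average of the $d$ degrees follows the scalar Łukasiewicz rule exactly.

### 2.1 Proof of Theorem 1

Throughout the proof, we use the fact that all sufficiently small elements of $C$ belong to $K$. In Steps 1–4, $f_\&$ is a given 1-layer "and"-operation.

**Step 1: the two matrices coincide.** The dual operation has the form $f_\vee(a,b)=\sigma(Aa+Bb)$. We have $\sigma(Aa)=a$ on $K$, and $K$ has interior points. So, $A$ is invertible. Thus,

$$f_\vee(a,b)=\tau(a+Lb),$$

where $L=A^{-1}B$ and $\tau$ is the identity on $K$.

For small $b\in C$, we have $u/2+Lb\in K$, so $f_\vee(u/2,b)=u/2+Lb$. By monotonicity, $Lb\in C$. Hence, for small $b\in C$, we have $Lb\in K$, and $b=f_\vee(0,b)=Lb$. Since $C$ spans $\mathbb R^d$, we get $L=I$.

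Therefore, $f_\&(a,b)=r(a+b-u)$, where for $w\in[-u,u]$,

$$r(w)=s(w_0+A(w+u))=f_\&\Big(\frac{w+u}2,\frac{w+u}2\Big).$$

This function is continuous and monotone, and $r(w)=w$ on $K$.

**Step 2: the cone is polyhedral.** Suppose that $C$ has infinitely many extreme rays. Choose points $x_n\in K$ of the same small positive norm on different extreme rays. Passing to a subsequence, we get $x_n\to x\in K$ with $x\ne0$.

Fix $\varepsilon\in(0,1)$. Since $u$ is an interior point, $x-\varepsilon u\le x_n$ for all large $n$. Hence,

$$0\le r(x-\varepsilon u)\le r(x_n)=x_n.$$

So, $r(x-\varepsilon u)$ lies on two different extreme rays and is thus equal to $0$. For $\varepsilon\to0$, we get $x=r(x)=0$, a contradiction. Since $C$ is generated by its extreme rays, part (a) follows.

**Step 3: the projections.** For $x,c\in K$, let

$$\Psi_c(x)=f_\&(x,u-c)=r(x-c),\qquad g_x(c)=x-\Psi_c(x).$$

We have $0\le g_x(c)\le x$, and $g_x(c)=c$ when $c\le x$. By associativity and commutativity, the maps $\Psi_c$ commute. If $c+c'\in K$, then $f_\&(u-c,u-c')=u-c-c'$, and so $\Psi_c\Psi_{c'}=\Psi_{c+c'}$.

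For $0\le y\le x$, we get

$$\Psi_c(y)=\Psi_c\Psi_{x-y}(x)=\Psi_{x-y}(x-g_x(c))=r(y-g_x(c)),$$

that is,

$$g_y(c)=g_y(g_x(c)). \tag{6}$$

Fix $x$. As $c\to0$, the vector $g_x(c)$ tends to $0$ inside $F(x)$, while $x/2$ is in the relative interior of $F(x)$. So, for small $c,c'\in C$, both $g_x(c)$ and $g_x(c')$ are $\le x/2$. Take $y=x-g_x(c')$. Then $g_x(c)\le y$, so (6) gives $g_y(c)=g_x(c)$. Since $\Psi_{c+c'}(x)=\Psi_c(y)$, we conclude that

$$g_x(c+c')=g_x(c)+g_x(c').$$

A continuous function that is additive on small elements of $C$ agrees there with a linear map. Let us denote this map by $\pi_x$. It maps $C$ into $F(x)$ and fixes each point of $F(x)$.

By (6), $\pi_y=\pi_y\pi_x$ whenever $0\le y\le x$. If also $F(y)=F(x)$, then $\pi_y$ fixes the range of $\pi_x$, so $\pi_y=\pi_x$. Any two points $x,x'\in K$ with the same face have a common lower bound $\varepsilon x$ with this face. Thus, $\pi_x$ depends only on $F=F(x)$, and we denote it by $\pi_F$. For any faces $G\subseteq F$, we can choose $y\le x$ in $K$ with $F(y)=G$ and $F(x)=F$. So, the system is coherent.

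**Step 4: the projections determine the operation.** For $x,c\in K$, the path $x(t)=\Psi_{tc}(x)$, $0\le t\le1$, is continuous. For $t<1$ and small $\delta$, we have $x(t+\delta)=\Psi_{\delta c}(x(t))$, so this path satisfies (2). Hence, $\Psi_c(x)=\Phi_c(x)$, that is, $f_\&(a,b)=\Phi_{u-b}(a)$.

Any coherent system with this property satisfies $\pi_{F(x)}c=x-f_\&(x,u-c)$ for small $c\in C$, so the system is unique. Thus, (c) will follow once we prove (b).

**Step 5: an arbitrary coherent system, locally.** Let now a coherent system on a polyhedral cone be given. By (2) and the uniqueness of trajectories,

$$0\le\Phi_c(x)\le x,\qquad\Phi_c=(\Phi_{c/n})^n,\qquad\Phi_c(x)=x-c\ \text{ if }c\le x. \tag{7}$$

We prove, by induction on the dimension, that

$$\Phi_c\Phi_{c'}=\Phi_{c+c'},\quad\text{and }\Phi_c(x)\text{ is continuous in }(c,x). \tag{8}$$

In dimension 0, there is nothing to prove. Otherwise, fix $z\in C\setminus\{0\}$, and let $E=F(z)$ and $q=I-\pi_E$. Near $z$, the cone $C$ coincides with

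$$C+\operatorname{span}E=\operatorname{span}E\oplus C',\qquad C'=qC.$$

Here, $C'$ is a pointed polyhedral cone with non-empty interior in the smaller space $\ker\pi_E$. Its faces are the sets $qF$ for $F\supseteq E$, and for $x\in C$ near $z$, the face of $qx$ is $qF(x)$.

For $F\supseteq E$, we have $\pi_F\pi_E=\pi_E=\pi_E\pi_F$. So, these maps $\pi_F$ commute with $q$ and restrict to a coherent system on $C'$. Let $\Phi'$ correspond to this system.

Since there are finitely many faces, the speed of a trajectory is bounded by a constant times $|c|$. So, for $x$ near $z$ and small $c$, the trajectory stays near $z$ up to time 1. Applying $\pi_E$ and $q$ to (2), we get

$$\Phi_c(x)=\pi_E(x-c)+\Phi'_{qc}(qx).$$

By induction, both claims in (8) hold for $x$ near $z$ and small $c,c'$. Hence, for each compact set $X\subset C\setminus\{0\}$, they hold at all points of $X$ whenever $|c|$ and $|c'|$ are below a positive bound depending only on $X$.

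**Step 6: from local to global.** Let $\varphi$ be a linear functional that is positive on $C\setminus\{0\}$. Fix $x,c,c'\in C$ and $\varepsilon>0$. In the compact interval $[0,x]$, identify all the points with $\varphi<\varepsilon$. By (7), all the maps $\Phi$ act on the resulting quotient set.

Apply Step 5 to $X=\{y\in[0,x]:\varphi(y)\ge\varepsilon\}$. For large $n$, the maps $\Phi_{c/n}$ and $\Phi_{c'/n}$ commute on the whole quotient, and their product is $\Phi_{(c+c')/n}$. Taking $n$-th powers, we see that $\Phi_c\Phi_{c'}(x)$ and $\Phi_{c+c'}(x)$ either coincide or both satisfy $\varphi<\varepsilon$. Since $\varepsilon$ is arbitrary, they coincide.

For continuity at $(c,x)$, there are three cases.

- If $\Phi_c(x)\ne0$, then up to time 1, the trajectory is a compact subset of $C\setminus\{0\}$. Continuity follows from Step 5 and from $\Phi_c=(\Phi_{c/n})^n$ with large $n$.
- If $\Phi_c(x)=0$ and $x\ne0$, choose $t<1$ with $0<\varphi(\Phi_{tc}(x))<\varepsilon$. By the first case, $\varphi(\Phi_{c'}(x'))\le\varphi(\Phi_{tc'}(x'))<\varepsilon$ for all $(c',x')$ near $(c,x)$.
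- If $x=0$, we use $0\le\Phi_{c'}(x')\le x'$.

This proves (8).

**Step 7: the operation.** Every vector has the form $x-c$ with $x,c\in C$. If $x-c=x'-c'$, then by (7) and (8),

$$\Phi_c(x)=\Phi_{c+c'}(x+c')=\Phi_{c+c'}(x'+c)=\Phi_{c'}(x').$$

So, $R$ is well defined, and it is the identity on $C$. It is continuous, since locally, $R(w)=\Phi_{\lambda u-w}(\lambda u)$ for a fixed large $\lambda$. It is monotone, since

$$R(w-c)=\Phi_c(R(w))\le R(w)\quad\text{for }c\in C. \tag{9}$$

Faces decrease along a trajectory. So, for $G=F(x(1))$, coherence shows that $\pi_Gx(t)$ has the constant velocity $-\pi_Gc$ on $[0,1]$. Thus,

$$R(w)=\pi_{F(R(w))}\,w. \tag{10}$$

Hence, $R$ is a continuous selection from finitely many linear maps, and so it is piecewise linear.

Finally, the value (3) equals $\Phi_{u-b}(a)$ and thus lies in $[0,a]\subseteq K$. The operation is continuous, commutative, and monotone, with neutral element $u$. By (9), $f_\&(f_\&(a,b),b')=R(a+b+b'-2u)$. This expression is symmetric, so the operation is associative. ∎

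### 2.2 Proof of Theorem 2

**Step 1: the maps of a scheme are well defined.** Split $\mathcal M(S)$ into *classes*, i.e., strongly connected components of its gain matrix. Let $\mathcal Z(S)$ be the union of the classes with spectral radius at least 1. These classes are closed by (ii). So, setting $y_N=0$ on $\mathcal Z(S)$ satisfies their equations in (4). On the remaining pools, the gain matrix has spectral radius less than 1. Hence, (4) has exactly one solution vanishing on $\mathcal Z(S)$. By the Neumann series, this is the least non-negative solution.

**Step 2: the pools from $\mathcal Z(S)$ are maximal among all pools.** Otherwise, some pool $N\not\subseteq S$ contains a member of $\mathcal Z(S)$. Choose a minimal such $N$.

Suppose that a child of $N$ meets a member of $\mathcal Z(S)$. This member does not contain $N$, so it is contained in the child. By minimality, the child lies in $S$, and it is therefore equal to this member.

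Thus, some children of $N$ belong to $\mathcal Z(S)$, and the others are disjoint from all its members. Since $\mathcal Z(S)$ is closed, $Q(M',M)=0$ for each child $M$ of the first kind and each child $M'$ of the second kind. By the irreducibility in (i), all the children are of the first kind. So, $N\subseteq S$, a contradiction.

**Step 3: each scheme gives a coherent system.** The first condition of Definition 4 is clear. Let $S\subseteq S'$. For a pool $M\subseteq S'$, let $y'_M$ be the vector that (4), written for $S'$, assigns to the pool $N\in\mathcal M(S')$ containing $M$. Then

$$\pi_{S'}e_j=h_jy'_M\ \text{ for }j\in M,\qquad\pi_{S'}p_M=y'_M.$$

For $M=N$, the second equality is (4). For $M\ne N$, it follows from (i), since $p_M$ is supported in $N$ and $\sum_ih_ip_M(i)=1$. So, for $M\in\mathcal M(S)$,

$$y'_M=\pi_{S'}D_Sp_M+\sum_{M'\in\mathcal M(S)}Q(M',M)\,y'_{M'}.$$

By (4), the vectors $\pi_{S'}y_M$ satisfy the same equations. By Step 2, the closed classes forming $\mathcal Z(S)$ remain classes of $\mathcal M(S')$. So, both solutions vanish on $\mathcal Z(S)$, and therefore they coincide. This means that $\pi_{S'}\pi_S=\pi_{S'}$.

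**Step 4: each coherent system comes from a scheme.** We build the pools one by one, preserving (i) and the property

$$\pi_Ne_j=h_jp_N\quad\text{for each pool }N\text{ and each }j\in N. \tag{11}$$

We start with the singletons, $h_j=1$, and $p_{\{j\}}=\pi_{\{j\}}e_j$.

At any stage, let $\mathcal F$ be a family of disjoint pools with union $S$, and put $y_N=\pi_Sp_N\ge0$. By coherence and (11), $\pi_Se_j=h_jy_N$ for $j\in N\in\mathcal F$. So, these vectors satisfy (4), with $\mathcal F$ in place of $\mathcal M(S)$.

Suppose that the gain matrix of $\mathcal F$ is irreducible, with spectral radius $\rho\ge1$ and positive right eigenvector $z$. Multiplying the equations by $z_N$ and adding them, we get

$$(1-\rho)\sum_Nz_Ny_N=\sum_Nz_ND_Sp_N.$$

The left side is $\le0$ and the right side is $\ge0$, so both vanish. Thus, $\mathcal F$ is closed, and (ii) holds at every stage. Moreover:

- if $\rho>1$, then all $y_N=0$;
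- if $\rho=1$, then $y_N=\sum_MQ(M,N)y_M$. So, $y_N=\gamma_Np$, where $\gamma$ is a positive left eigenvector and $p\ge0$ is a vector that vanishes on $S$.

If $\rho=1$ and $\mathcal F$ consists of maximal pools, we merge them as follows. For each $N\in\mathcal F$, we multiply the weights $h_j$, $j\in N$, by $\gamma_N$, and we divide the vectors $p_M$, $M\subseteq N$, by $\gamma_N$. This preserves (i) and (11). The gain matrix of $\mathcal F$ becomes $\gamma_MQ(M,N)/\gamma_N$, whose column sums are 1. We then add the pool $S$ with $p_S=p$. Both (i) and (11) hold for it.

Since $Q(N,N)=0$, each merger involves at least two pools. So, the process stops, and we get a transfer scheme. By Step 2, for any $S$, the classes in $\mathcal Z(S)$ consist of maximal pools. As no merger is possible, they have $\rho>1$. Thus, the solution $y_N=\pi_Sp_N$ of (4) vanishes on $\mathcal Z(S)$. By Step 1, the given maps are the maps of this scheme.

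**Step 5: formula (5).** Let us first show that for $c\ge0$ and $i\notin S\cup U$,

$$(\pi_S\pi_Uc)_i\ge(\pi_Sc)_i. \tag{12}$$

Replacing $c$ by $\pi_{S\cap U}c$ changes neither side. So, we may assume that $c=c'+c''$, where $c'\ge0$ is supported in $U\setminus S$ and $c''\ge0$ vanishes on $U$. Then $(\pi_Sc')_i=0$ and $\pi_Uc\ge c''$, which gives (12).

Write $w=x-c$, where $c\ge0$ and all coordinates of $x$ are positive. Let $w(t)=x-tc$, let $x(t)=R(w(t))$ be the trajectory, and let $U(t)$ be the set of its zero coordinates. Fix $S\not\ni i$. While $x_i(t)>0$, the quantity $(\pi_S(w(t)-x(t)))_i$, which starts at 0, is non-decreasing by (12). Hence,

$$(\pi_Sw(t))_i\ge(\pi_Sx(t))_i\ge x_i(t).$$

By (10), we have equality for $S=U(t)$. So, the minimum in (5), taken at $w(t)$, equals $x_i(t)$ until this coordinate reaches 0. After that, $x_i(t)$ stays at 0 and the minimum does not increase. This proves (5). ∎

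### 2.3 Proof of Corollary 1

(a) For $d=2$, a coherent system is given by $\pi_{\{1\}}e_1=\lambda e_2$ and $\pi_{\{2\}}e_2=\mu e_1$, with no restriction other than $\lambda,\mu\ge0$. It remains to apply (5).

(b) Take singleton pools, unit weights, and the columns of $P$ as the vectors $p_{\{j\}}$. By (4), for $c\ge0$, we have $c-\pi_Sc=(I-P)\xi$, where $\xi=(I-P_{SS})^{-1}c_S\ge0$ is extended by zeros outside $S$. Integrating along the trajectory, we get $R(w)=w+(I-P)\eta$, where $\eta\ge0$ and $\eta_iR_i(w)=0$ for all $i$. So, $R(w)$ and $\eta$ are the positive and negative parts of $w-P\eta$. Any two solutions of $\eta=(P\eta-w)_+$ satisfy $|\eta-\eta'|\le P|\eta-\eta'|$ coordinatewise, so they coincide.

(c) The equality $f_\&(u-e_j,u-e_j)=u-e_j$ means that $\pi_{\{j\}}e_j=0$. By coherence, $\pi_S=D_S$ for all $S$, and so $R(w)=w_+$.

(d) By the uniqueness in Theorem 1, the operation commutes with permutations exactly when its coherent system is invariant under them. In this case, $\pi_{\{j\}}e_j=p\,(u-e_j)$ for some $p\ge0$. The gain matrix of $k$ singletons has spectral radius $(k-1)p$, and for $p>0$ and $k<d$, this family is not closed. So, (ii) is equivalent to $(d-2)p<1$. For such $p$, the singletons form a scheme, and their equations (4) determine all the maps: for $j\in S$ and $|S|=k<d$,

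$$\pi_Se_j=\frac{p}{1-(k-1)p}\,D_Su.$$

In the notation of Step 5 above, the difference $w_i(t)-x_i(t)$ is thus the same non-decreasing function of $t$ for all coordinates that are still positive. Hence, $R(w)=(w-\theta u)_+$ for some $\theta$. For $p=1/(d-1)$, the coefficient above is $1/(d-k)$, so $\sum x_i(t)=\sum w_i(t)$ until $x(t)=0$. Hence, $\sum R_i(w)=(\sum w_i)_+$. These two properties characterize the Euclidean projection onto the simplex. ∎

## 3 Other Polyhedral Scales and the Auxiliary Result

### 3.1 What about other polyhedral cones?

By Theorem 1, the existence of a 1-layer "and"-operation depends only on $C$, and not on $u$. Is it enough for $C$ to be polyhedral?

Let $C=\{x:\ell_1(x)\ge0,\ldots,\ell_m(x)\ge0\}$, with one linear functional for each facet. For a face $E$, let $J(E)$ be the set of all $i$ for which $\ell_i$ vanishes on $E$.

**Definition 6.** *For vectors $v_1,\ldots,v_m$ with $\ell_j(v_j)=1$, let $P_{jj}=0$, and let $P_{ij}=-\ell_i(v_j)$ for $i\ne j$. We call these vectors* admissible *if $P$ is non-negative and $\rho(P_{JJ})<1$ whenever $J=J(E)$ for an extreme ray $E$.*

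**Definition 7.** *We call $C$* non-degenerate *if for each extreme ray $E$, the only common zero of the functionals $\ell_i$, $i\notin J(E)$, is $0$.*

**Theorem 3.**

(a) *Admissible vectors define a coherent system, and thus a 1-layer "and"-operation. Namely, $\pi_{\{0\}}=0$, and for each other face $E$, with $J=J(E)$,*

$$\pi_Ex=x-\sum_{j\in J}\xi_jv_j,\qquad\xi=(I-P_{JJ})^{-1}(\ell_i(x))_{i\in J}. \tag{13}$$

(b) *If $C$ is non-degenerate, then each 1-layer "and"-operation comes from exactly one admissible family. If such a cone has a 1-layer "and"-operation, then each of its extreme rays lies in exactly $d-1$ facets.*

**Corollary 2.** *For $d\le3$, a scale has a 1-layer "and"-operation if and only if its cone is polyhedral. For $d=4$, such an operation exists for the cone over the regular dodecahedron, and it does not exist for the cone over the regular icosahedron.*

### 3.2 Proof of Theorem 3

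(a) Each non-zero face contains an extreme ray. So, $\rho(P_{JJ})<1$ in (13), and $(I-P_{JJ})^{-1}$ is non-negative. For $x\in C$, we thus have $\xi\ge0$. We get $\ell_i(\pi_Ex)=0$ for $i\in J$, and

$$\ell_i(\pi_Ex)=\ell_i(x)+\sum_{j\in J}P_{ij}\xi_j\ge0\quad\text{for }i\notin J.$$

So, $\pi_E(C)\subseteq E$. The map $\pi_E$ fixes $E$ and annihilates the vectors $v_j$, $j\in J(E)$. If $G\subseteq F$, then $J(F)\subseteq J(G)$, and therefore $\pi_G(x-\pi_Fx)=0$. The system is coherent.

(b) Take the coherent system of the given operation. Its projection for the $j$-th facet has the form $x\mapsto x-\ell_j(x)v_j$, for a unique $v_j$ with $\ell_j(v_j)=1$. Apply it to a relative interior point of the $i$-th facet, $i\ne j$. The result lies in $C$, so $P_{ij}\ge0$. By coherence, $\pi_Ev_j=0$ for $j\in J(E)$.

Let $E$ be an extreme ray and $J=J(E)$. Suppose that $\rho=\rho(P_{JJ})\ge1$. Take a corresponding eigenvector $z\ge0$, $z\ne0$, and put $c=-\sum_{j\in J}z_jv_j$. Then

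$$\ell_i(c)=(\rho-1)z_i\ \text{ for }i\in J,\qquad\ell_i(c)=\sum_{j\in J}P_{ij}z_j\ \text{ for }i\notin J.$$

So, $c\in C$. Since $\pi_Ec=0$, for a non-zero $x\in E$, we have $R(x-tc)=x$ for all $t\ge0$.

Suppose that $\ell_i(c)>0$ for some $i\notin J$. Choose $t>0$ for which $\ell_i(x-tc)=0$. For a sufficiently large multiple $y$ of a relative interior point of the $i$-th facet, the point $x-tc+y$ lies in this facet. By monotonicity,

$$x=R(x-tc)\le R(x-tc+y)=x-tc+y.$$

Hence, $\ell_i(x)\le0$, which contradicts $i\notin J$.

Thus, $\ell_i(c)=0$ for all $i\notin J$. For any $j$ with $z_j>0$, this implies that $\ell_i(v_j)=0$ for all $i\notin J$. By non-degeneracy, $v_j=0$, which is impossible. So, the vectors are admissible.

For each non-zero face $E$, the right side of (13) lies in $\operatorname{span}E$, and it differs from $x$ by an element of the kernel of the given projection. So, it equals this projection of $x$. Finally, for an extreme ray $E$, the matrix $(\ell_i(v_j))_{i,j\in J}=I-P_{JJ}$ is invertible. So, the functionals $\ell_i$, $i\in J$, are linearly independent. Their common kernel is the line $\operatorname{span}E$, and hence $|J|=d-1$. ∎

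### 3.3 Proof of Corollary 2

For $d\le2$, every scale is linearly isomorphic to a cube. For $d=3$, a polyhedral cone is a cone over a polygon. Number its facets cyclically. The functionals $\ell_{j-1},\ell_j,\ell_{j+1}$ are linearly independent, so we can choose $v_j$ with $\ell_j(v_j)=1$ and $\ell_{j\pm1}(v_j)=0$.

The $j$-th facet is described by $\ell_j=0$ and $\ell_{j\pm1}\ge0$. So, $x\mapsto x-\ell_j(x)v_j$ maps $C$ into this facet. As in the proof of Theorem 3(b), it follows that $P$ is non-negative. Also, $P_{JJ}=0$ for each extreme ray. Thus, the vectors are admissible. The converse is Theorem 1(a).

For the dodecahedron, take $\ell_j(t,x)=t-n_j\cdot x$ on $\mathbb R\times\mathbb R^3$, where $n_1,\ldots,n_{12}$ are the outer unit normals. For adjacent facets, $n_i\cdot n_j=\gamma=1/\sqrt5$. For all other $i\ne j$, this product is negative. Let $v_j=-(\gamma,n_j)/(1-\gamma)$. Then

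$$\ell_i(v_j)=\frac{n_i\cdot n_j-\gamma}{1-\gamma}.$$

So, $\ell_j(v_j)=1$ and $P$ is non-negative. The three facets at each vertex are pairwise adjacent, so $P_{JJ}=0$. These vectors are admissible.

The cone over the icosahedron is non-degenerate. Indeed, fix a vertex. The functionals of the five facets at the opposite vertex vanish together only on the line spanned by that vertex. The functional of a facet containing neither of the two vertices does not vanish on this line. However, each extreme ray lies in 5 facets, while $d-1=3$. By Theorem 3(b), there is no 1-layer "and"-operation. ∎

### 3.4 Remaining open problems

For non-degenerate cones, Theorem 3 reduces existence to finitely many polynomial inequalities, and it shows that the base of the cone must be a simple polytope. It would be useful to have a geometric description of the simple polytopes for which these inequalities can be solved.

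We have considered only layers of width $d$. What new operations appear for widths strictly between $d$ and $2d$? And what new operations appear if, as in [1], we add a linear function of $a$ and $b$ to the output?

## 4 Conclusions

For numerical degrees, computing "and" by one neuron leads to the rectified linear function. We have found what replaces this conclusion for continuous t-norms on $d$-dimensional order intervals and layers of width $d$. Piecewise linearity is still forced, and the order itself must be polyhedral, which excludes quantum degrees. Uniqueness is lost for $d\ge2$: on the cube, the solutions are exactly the sandpile-type rules that pass deficits between coordinates and nested pools. Among them, the coordinatewise rectified linear function is the only one that agrees with Boolean logic at the vertices of the cube.
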